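\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Auction-based Relay Power Allocation without an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power auction for multi-relay amplify-and-forward networks has no pure Nash equilibrium when its prices are too low. We determine how much of the optimal rate increase best response bidding can guarantee when no equilibrium is required. We assume that bids start from zero, that a user may leave a relay unused, and that requests for an entire relay are served first. If the channels are independent across users, there are fixed prices and private tie-breaking rules under which $n$ rounds of asynchronous bidding, with bid caps of at least $n$, give a fraction $1/e-2/(n+1)$ of the expected optimum. Each relay only has to set its price so that $1/e$ of its power is idle on average, or charge nothing if demand is too weak for that. If the channels are known and all direct SNRs exceed $5/27$, suitable prices and tie-breaking give $1/2$ in the limit. Neither constant can be improved. By contrast, the best pure equilibrium over all prices can give an arbitrarily small fraction.
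\end{abstract}

\section{Introduction}

A relay raises the rate of a wireless link only if it supplies enough power to make up for the time slot that relaying takes. Huang, Han, Chiang and Poor \cite{multi} proposed to divide the power of several relays by share auctions, of the kind used for spectrum in \cite{spectrum}. Each relay posts a price and splits its power in proportion to the bids, which the users update asynchronously. The analysis concerns the pure Nash equilibrium (NE), which exists only if every relay can meet its demand. When channels fade and prices stay fixed, this can fail in many channel states. The bidding still runs in those states, and it still allocates power. What is that allocation worth? It can be worth nothing, since an oversubscribed relay may leave every user below its break-even power.

In this paper, we find the exact worst-case efficiency of the bidding process in the power auction, under the rules of Section~\ref{sec:auction}. With independent fading and the best fixed prices it is $1/e$, for any number of relays. The prices are characterized by a quantity that each relay observes, its mean idle power. With known channels and direct SNRs above $5/27$ (about $-7.3$~dB), it is $1/2$. In the latter setting no positive fraction can be guaranteed at an NE, so giving up the equilibrium is necessary for any guarantee.

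Previous efficiency results for this auction are conditional. In \cite{multi}, all users must use all relays at an NE that exhausts the power. The single-relay paper \cite{single} assumes low SNR and demands that are continuous at the threshold price. It also observes that the NE of the related SNR auction can be zero. That non-convergent dynamics can be evaluated, and can outperform equilibria, is known in other games \cite{sink,barrier}.

Our fading result is a prophet inequality. It uses the standard split of welfare into revenue and surplus \cite{samuel,fgl,dfkl}, and the idea of fixing a price through the statistics of unsold supply \cite{samuel,cdl,ghsv}. For divisible goods, linear prices give about $0.32$ under a rule based on the fraction sold \cite{cjk}, and the tight constant $1/2$ has recently been obtained for several goods \cite{oss}. These two results assume diminishing returns, and buyers who are served in turn and keep what they buy. Neither assumption holds here: the rate increase is not concave, and every bid dilutes the other users. We control dilution through an inequality for sums of independent random variables (Lemma~\ref{lem:tent}), which we believe to be new.

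\section{System Model and Network Objectives}

We use the amplify-and-forward model of \cite{multi}, with $K$ relays and $I$ users. User $i$ has direct SNR $\Gamma_i\ge0$, and we put $a_i=1+\Gamma_i$. A fraction $y$ of the power of relay $k$ adds
\[
s_{ik}(y)=\frac{A_{ik}\,y}{y+B_{ik}}
\]
to its SNR. Here $A_{ik}>0$ is the source-relay SNR, and $B_{ik}>0$ is $1+A_{ik}$ divided by the relay-destination SNR at full power. These parameters form the \emph{channel state} of user $i$.

We measure rates in nats per second per hertz. If user $i$ holds shares $y_i\in[0,1]^K$ and transmits through a set $S$ of relays, its rate changes by
\[
v_i^S(y_i)=\frac{\ln\big(a_i+\sum_{k\in S}s_{ik}(y_{ik})\big)}{|S|+1}-\ln a_i .
\]
Its rate increase is $v_i=\max_S v_i^S\ge v_i^\emptyset=0$. In \cite{multi} a user takes either all the relays at which it holds power or none of them. Allowing any subset changes neither the optimum nor the best responses at positive prices, and it makes no difference to a user of a single relay.

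The network objective is the total rate increase $V=\sum_i v_i(y_i)$. Let $V^*$ be its maximum subject to $\sum_i y_{ik}\le1$ for every $k$. Under fading, $V^*$ is optimized separately in each channel state, and the auction is run afresh in each state.

\section{Auction Mechanism}\label{sec:auction}

Let $\pi_k\ge0$ be the price of the entire power of relay $k$. For each $S$, the function $v_i^S(y)-\pi\cdot y$ is strictly concave on $[0,1]^S$. Its maximizer $x_i^S$, extended by zeros, and its maximum $u_i^S$ are continuous in the prices and the channel state. The \emph{surplus} of user $i$ is $u_i=\max_S u_i^S\ge0$, and a \emph{demand} is any $x_i^S$ with $u_i^S=u_i$. Since $v_i(y)-\pi\cdot y\le u_i$ for all $y$,
\begin{equation}\label{eq:dual}
V^*\le\sum_i u_i+\sum_k\pi_k .
\end{equation}
The first-order condition and $ys_{ik}'(y)\le s_{ik}(y)$ give
\begin{equation}\label{eq:spend}
\pi_k x_{ik}^S<1/2 .
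\end{equation}

Each user selects one demand $x_i$, and the auction proceeds as follows.
\begin{itemize}
\item \emph{Initialization}: Every relay places a reserve bid of $1$. The users' bids are zero. There is a bid cap $\bar b\in[1,\infty]$.
\item \emph{Bids}: In each slot $t$, an arbitrary set of users update all their bids by the best response rule of \cite{multi},
\[
b_{ik}(t)=\min\Big\{\bar b,\ f_{ik}\Big(1+\sum_{j\ne i}b_{jk}(t-1)\Big)\Big\},
\qquad f_{ik}=\frac{x_{ik}}{1-x_{ik}} .
\]
\item \emph{Allocation}: User $i$ receives $y_{ik}=b_{ik}/(1+\sum_j b_{jk})$.
\item \emph{Payments}: User $i$ pays $\pi\cdot y_i$.
\end{itemize}
No finite bid attains a demand $x_{ik}=1$, so we add a rule for this case. Such a user requests the entire relay at its first update. A relay with such requests divides all its power equally among them. By \eqref{eq:spend}, this rule is never invoked if $\pi_k\ge1/2$.

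The \emph{load} of relay $k$ is $L_k=\sum_i x_{ik}$, and $L_{-i,k}=L_k-x_{ik}$. In the game of \cite{multi}, bids are finite and unrestricted, so a user can obtain any shares in $[0,1)^K$. At an NE every user therefore receives a demand, and $L_k<1$ for all $k$. We make no such assumption on the loads.

A \emph{round} is an interval of slots in which every user updates. Throughout, ``after $n$ rounds'' refers to any slot by which $n$ disjoint rounds are complete, where $1\le n\le\bar b$. The schedule may depend on the channel states.

\subsection{Bidding at Arbitrary Prices}

We first bound the shares at one relay, omitting its index.

\begin{lemma}\label{lem:shares}
After $n$ rounds,
\[
\frac{n}{n+1}\,x_i(1-L_{-i})^+\le y_i\le x_i
\quad\text{and}\quad
\sum_i y_i\ge\min\{1,L\}-\frac1{n+1}.
\]
\end{lemma}

\begin{proof}
If some user requests the entire relay, all the power is allocated, and each user has $y_i=1$ or $L_{-i}\ge1$. The claims follow.

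Otherwise let $T=1+\sum_i b_i$. The inequalities $b_i\le\min\{\bar b,f_i(T-b_i)\}$ hold initially. While they hold, updates only raise bids, and this preserves them. Hence $b_i\le x_iT$ at all times, that is, $y_i\le x_i$. Summing over the other users gives $T(1-L_{-i})\le1+b_i$. After its first update, user $i$ has $b_i\ge\min\{n,f_i\}$, so $b_i/(1+b_i)\ge\frac n{n+1}x_i$. This proves the lower bound on $y_i$.

The unallocated fraction is $1/T$. If a bid has reached the cap, then $T\ge n+1$. If none has, every update has given $b_i(t)\ge x_iT(t-1)$. Each round then takes $T$ to at least $1+LT$, so $T\ge\Sigma:=1+L+\dots+L^n$. For $L\ge1$ we have $1/\Sigma\le1/(n+1)$. For $L<1$ we have $1/\Sigma-(1-L)=L^{n+1}/\Sigma\le1/(n+1)$.
\end{proof}

Next we bound the loss of a user who receives less than its demand. The first step separates the relays, as additive supporting valuations do in \cite{fgl}. The second uses the fact that the rate is convex in the reciprocal of the power.

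\begin{lemma}\label{lem:rate}
Let $x_i$ be a demand with support $S$. There are numbers $u_{ik}\ge0$, zero outside $S$ and with sum $u_i$, that depend only on $\pi$, $x_i$ and the channel state of user $i$, such that
\[
v_i(y_i)\ge\sum_{k\in S'}\Big[u_{ik}\frac{y_{ik}}{x_{ik}}+\pi_k(2y_{ik}-x_{ik})\Big]
\]
whenever $0\le y_i\le x_i$, $S'\subseteq S$, and each $k\in S'$ has $x_{ik}<1$ or $y_{ik}=1$.
\end{lemma}

\begin{proof}
Omit the index $i$, and assume $m=|S|\ge1$. For $k\in S$ put
\[
\sigma_k=\frac{s_k(x_k)}{\sum_{l\in S}s_l(x_l)},\qquad
h_k(y)=\frac1{m+1}\Big[\sigma_k\ln\Big(1+\frac{s_k(y)}{a\sigma_k}\Big)-\ln a\Big].
\]
For $R\subseteq S$, nonnegativity of $v$ and concavity of the logarithm give
\[
v(y)\ge\frac{|R|+1}{m+1}v^R(y)
=\frac{\ln\big(1+\sum_{k\in R}s_k(y_k)/a\big)-|R|\ln a}{m+1}
\ge\sum_{k\in R}h_k(y_k).
\]
Thus $v(y)\ge\sum_{k\in S}h_k(y_k)^+$ for every $y$. Also $v(x)=v^S(x)=\sum_k h_k(x_k)$, because removing a relay with zero power never lowers the rate.

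Define $u_k=h_k(x_k)-\pi_kx_k$, so that $\sum_ku_k=u$. For all $y\in[0,1]^S$,
\[
\sum_{k\in S}\big(h_k(y_k)^+-\pi_ky_k\big)\le v(y)-\pi\cdot y\le\sum_{k\in S}u_k .
\]
Maximizing each term on the left shows that $u_k=\max_y(h_k(y)^+-\pi_ky)$. Hence $u_k\ge0$, and $h_k'(x_k)=\pi_k$ if $x_k<1$.

It remains to prove $h_k(\theta x_k)^+\ge\theta u_k+\pi_kx_k(2\theta-1)$ for $\theta=y_k/x_k$ and $k\in S'$. This is clear for $\theta\in\{0,1\}$, so let $0<\theta<1$, in which case $x_k<1$. We have $h_k'(y)=c/((y+\alpha)(y+B_k))$ for some $c,\alpha>0$, so $y^2h_k'(y)$ is increasing. Therefore
\[
h_k(\theta x_k)\ge h_k(x_k)-\int_{\theta x_k}^{x_k}\frac{\pi_kx_k^2}{y^2}\,dy
=u_k+\pi_kx_k(2-1/\theta).
\]
Multiply by $\theta$ and use $h_k^+\ge\theta h_k$.
\end{proof}

Let $\Lambda(L)=(1-|L-1|)^+$.

\begin{corollary}\label{cor:path}
At any prices, after $n$ rounds,
\[
V\ge\sum_k\Big[\frac n{n+1}\sum_i u_{ik}(1-L_{-i,k})^+
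+\pi_k\Big(\Lambda(L_k)-\frac2{n+1}\Big)\Big].
\]
\end{corollary}

\begin{proof}
The terms with $L_k\ge2$ are nonpositive. At any other relay, at most one user requests the entire power, and that user receives it. Apply Lemma~\ref{lem:rate} to these relays and sum over the users. Then use Lemma~\ref{lem:shares} and the identity $2\min\{1,L\}-L=\Lambda(L)$ on $[0,2]$.
\end{proof}

\subsection{Fading Channels}

Now let the channel states be independent across users, with $\E V^*<\infty$. The distributions are otherwise arbitrary, and the links of one user may be correlated. Prices do not depend on the state. A user with several demands follows a \emph{private tie-breaking rule}, which uses only its own state and independent randomness.

Define the \emph{mean idle fraction} of relay $k$ as
\[
p_k=\E(1-L_k)^+ .
\]
By Lemma~\ref{lem:shares}, this is within $1/(n+1)$ of the mean fraction of power that the relay leaves unallocated. The next lemma shows that $p_k$ also limits the damage from oversubscription. For Bernoulli variables it is the familiar bound on the probability of exactly one success, as in slotted ALOHA.

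\begin{lemma}\label{lem:tent}
Let $X_1,\dots,X_I$ be independent with values in $[0,1]$. Let $L$ be their sum and $p=\E(1-L)^+$. Then $\E\Lambda(L)\ge p\ln(1/p)$, where the right side is zero if $p=0$.
\end{lemma}

\begin{proof}
Assume $p>0$. Start a walk at an independent uniform point $U\in[0,1)$, with steps $X_1,\dots,X_I$. Say that a step \emph{crosses} if it raises the integer part of the position. There are $\lfloor U+L\rfloor$ crossings. So there is none with probability $p$, and exactly one with probability $\E\Lambda(L)$.

Let $q_j$ be the probability of no crossing in the first $j$ steps, so that $q_0=1$ and $q_I=p$. It suffices to prove
\begin{equation}\label{eq:step}
\Pr(\text{only step $j$ crosses})\ge p\ln(q_{j-1}/q_j),
\end{equation}
since the right sides telescope.

Fix $j$, and let $Y$ and $Z$ be the sums of the earlier and the later steps. With $X_j$ replaced by a constant $x$, let $F(x)$ be the probability that only step $j$ crosses, $P(x)$ the probability of no crossing, and $Q(x)$ the probability of no crossing in the first $j$ steps. Then $\E P(X_j)=p$, $\E Q(X_j)=q_j$, $Q(0)=q_{j-1}$ and $P(x)\le P(0)$.

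Given $Y$ and $Z$, an earlier step crosses with probability at most $Y$. A later step crosses with probability at most $Z$, because the position modulo $1$ stays uniform. Hence
\begin{equation}\label{eq:one}
F(x)+P(x)\ge\E(1-Y-Z)^+=P(0).
\end{equation}
Next put $G=\Pr(Z\le1-x)$. If the first crossing is at step $j$, the position after that step is below $1+x$. Thus $F(x)\ge(Q(0)-Q(x))G$. If there is no crossing up to step $j$, the position is at least $x$. Thus $P(x)\le Q(x)G$. When $P(x)>0$, these two bounds give
\begin{equation}\label{eq:two}
F(x)+P(x)\ge P(0)\rho(x),\qquad \rho(x)=\frac{P(x)Q(0)}{P(0)Q(x)} .
\end{equation}
Since $(\rho-1)^+\ge(\ln\rho)^+$ and $P(x)\le P(0)$, \eqref{eq:one} and \eqref{eq:two} imply
\[
F(x)+P(x)\ge P(0)+P(x)\ln\rho(x).
\]
This also holds when $P(x)=0$, with the last term read as zero.

Now average over $x=X_j$. The function $(P,Q)\mapsto P\ln(P/Q)$ is jointly convex, so
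\[
\E F(X_j)\ge\Big[P(0)-p-p\ln\frac{P(0)}p\Big]+p\ln\frac{q_{j-1}}{q_j}.
\]
The bracket is nonnegative, which proves \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:fading}
Let the channel states be independent across users.

(a) Fix any prices and private tie-breaking rules. Suppose that $p_k\ge\gamma$ for every $k$, and that $p_k\ln(1/p_k)\ge\gamma$ whenever $\pi_k>0$. Then under every schedule, after $n$ rounds,
\[
\E V\ge\Big(\gamma-\frac2{n+1}\Big)\E V^* .
\]

(b) There exist prices and private tie-breaking rules such that
\begin{equation}\label{eq:cal}
p_k\ge1/e\ \text{ for every $k$, with equality if }\pi_k>0 .
\end{equation}
For these, (a) holds with $\gamma=1/e$.
\end{theorem}

\begin{proof}
(a) The variable $u_{ik}$ is independent of $L_{-i,k}$, and $\E(1-L_{-i,k})^+\ge p_k$. Corollary~\ref{cor:path} and Lemma~\ref{lem:tent} give
\begin{equation}\label{eq:mean}
\E V\ge\sum_k\Big[\frac{n\,p_k}{n+1}\sum_i\E u_{ik}
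+\pi_k\Big(p_k\ln\frac1{p_k}-\frac2{n+1}\Big)\Big].
\end{equation}
If $\gamma\ge2/(n+1)$, the claim follows from \eqref{eq:dual}. Otherwise it follows from $V\ge0$.

(b) We use the Kakutani--Fan--Glicksberg theorem \cite{glick}: a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

Let $z_i=(z_i^S)_S$ be a measurable map from the state of user $i$ to a distribution on sets of relays. The user draws $S$ from it and asks for $x_i^S$. These maps form a bounded closed convex subset of a separable $L^2$ space, which is compact and metrizable in the weak topology.

For continuous $\psi$, dominated convergence shows that $\psi(x_{ik}^S)$ depends continuously on $\pi$ in the $L^2$ norm. So $\E\sum_Sz_i^S\psi(x_{ik}^S)$ is jointly continuous in $(\pi,z_i)$. The law of each user's request is therefore weakly continuous, and by independence $p_k$ is continuous in $(\pi,z)$. In the same way,
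\[
\E\sum_S z_i^S\min\{1,u_i-u_i^S\}
\]
is jointly continuous. For each $\pi$, its zeros are exactly the private tie-breaking rules of user $i$, and they form a nonempty convex set.

For $\pi\in[0,I]^K$, map $(\pi,z)$ to the pairs $(\pi',z')$ in which $z'$ consists of tie-breaking rules at $\pi$, and $\pi_k'$ is the projection of $\pi_k+1/e-p_k$ onto $[0,I]$. This correspondence has a fixed point. If $\pi_k=I$ there, then \eqref{eq:spend} gives $L_k<1/2$, so $p_k>1/e$ and $\pi'_k<I$, a contradiction. Hence \eqref{eq:cal} holds.
\end{proof}

The prices need not be accurate: if every $p_k$ lies in $[1/3,1/2]$, then (a) holds with $\gamma=1/3$. One can also avoid both zero prices and the rule for entire relays. The same fixed point argument on $[1/2,I]^K$ gives $p_k\ge1/e$, with equality unless $\pi_k=1/2$. No user then demands an entire relay, and by \eqref{eq:mean} the guarantee falls by at most the additive amount $K/(2e)$.

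\subsection{Known Channels}

Now let the prices and the choice among tied demands depend on all the channels. We first show that a user buys from several relays only if its direct link is very weak.

\begin{lemma}\label{lem:single}
If $\Gamma_i>5/27$, every demand of user $i$ involves at most one relay.
\end{lemma}

\begin{proof}
Suppose that a demand involves $m\ge2$ relays, and let $s$ be the largest of their SNR increases. The AM--GM inequality gives $2a_i(a_i+2s)^2\le\frac{64}{27}(a_i+s)^3$. Since $a_i>32/27$, for every $j\ge1$,
\[
\frac{a_i+(j+1)s}{a_i+js}\le\frac{a_i+2s}{a_i+s}<\sqrt{a_i+s}.
\]
Thus $a_i+ms<(a_i+s)^{(m+1)/2}$. The best of the $m$ relays alone gives a strictly higher rate at no greater cost, a contradiction.
\end{proof}

\begin{theorem}\label{thm:known}
If $\Gamma_i>5/27$ for all $i$, there are prices and a choice of demands such that under every schedule, after $n$ rounds,
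\[
V\ge V^*/2-C/n ,
\]
where $C$ depends only on the network.
\end{theorem}

\begin{proof}
\emph{Prices.} We make each price equal to the payments plus half the surplus of the relay's customers. Write $\hat x_{ik}=x_{ik}^{\{k\}}$. Let $z_i$ be a distribution on the $K$ relays and the option of using none. Map $(\pi,z)$ to the pairs $(\pi',z')$ in which each $z_i'$ is supported on options that attain $u_i$ at $\pi$, and
\[
\pi_k'=\sum_i z_{ik}\big(\pi_k\hat x_{ik}+u_i/2\big).
\]
Such options exist by Lemma~\ref{lem:single}. By \eqref{eq:spend}, $\pi_k'\in[0,I(1+V^*)/2]$. The fixed point theorem therefore applies on this box, and we take a fixed point.

If $\pi_k=0$, every user with $z_{ik}>0$ has $u_i=0$, and we move this probability to the option of using no relay. If $\pi_k>0$, define the \emph{weight} $w_{ik}=\hat x_{ik}+u_i/(2\pi_k)$. Then $\sum_iz_{ik}w_{ik}=1$.

\emph{Choice of demands.} We round $z$ by the method of Shmoys and Tardos \cite{st}. For a relay $k$ with $\pi_k>0$, lay intervals of lengths $z_{ik}$ consecutively from the origin, in order of decreasing weight. Let $\phi$ be the right-continuous step function that equals $w_{ik}$ on the interval of user $i$ and zero beyond the last interval. Cut the half-line into cells $[j-1,j)$.

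The overlaps of intervals with cells, over all relays, form a fractional matching between users and cells. By integrality of the bipartite matching polytope, it is the mean of a random matching. This matching assigns user $i$ to relay $k$ with probability $z_{ik}$. Every user is thereby given a demand, and unmatched users have $u_i=0$.

Fix a relay and omit its index. The weight in cell $j$, taken as zero if the cell is empty, lies between $\phi(j)$ and $\phi(j-1)$. Indeed, a cell can be empty only if it is not fully covered, and then $\phi(j)=0$. Let $w$ be the total assigned weight, $w'$ the weight outside the first cell, and $c=\sum_{j\ge1}\phi(j)$. Then
\[
w'\le c\le w,\qquad c\le\int\phi=1,\qquad \E w=1 .
\]

\emph{Loss at one relay.} Consider the users assigned to this relay. Their demands $x_i$ are positive, because $\Gamma_i>0$. If $c=1$, then $w=1$ surely, so $L\le1$. Hence $L>1$ implies $w'\le c<1<w$. In all cases, at most one user requests the entire relay.

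By Lemma~\ref{lem:shares}, we can raise the actual shares by a total of at most $1/(n+1)$ to obtain numbers $\tilde y_i\le x_i$ with sum $\min\{1,L\}$. The bound of Lemma~\ref{lem:rate} is affine in the shares. Rearranging it, the total rate increase of these users is at least
\begin{equation}\label{eq:relay}
\frac12\sum_iu_i+\pi(w-D)-O(1/n),\qquad
D=2\sum_iw_i\Big(1-\frac{\tilde y_i}{x_i}\Big).
\end{equation}
If $L\le1$, then $D=0$. If $L>1$, label the user in the first cell as user $1$. Since $w_i\ge x_i$,
\[
0\le\sum_{i\ne1}w_i\Big(1-\frac{\tilde y_i}{x_i}\Big)\le w'-(1-\tilde y_1).
\]
Thus $\tilde y_1\ge1-w'$, and $D/2\le w_1(1-\tilde y_1/x_1)+\tilde y_1-(1-w')$. The right side is nonincreasing in $\tilde y_1$. Evaluating it at $1-w'$ and using $x_1\le1$, we get
\[
D\le2w_1w'\le\frac{w_1}{2(1-w')}=\frac{w-w'}{2(1-w')}\le\frac{w-c}{2(1-c)} .
\]
The last step uses $w'\le c<1<w$.

Let $\bar D$ be the last expression if $c<1$, and zero if $c=1$. Then $D\le\bar D$ in all cases, $\bar D$ depends only on the matching, and $\E\bar D\le1/2$. So some matching has $\sum_k\pi_k(w_k-\bar D_k)\ge\frac12\sum_k\pi_k$, where $w_k$ and $\bar D_k$ refer to relay $k$. For this matching, sum \eqref{eq:relay} over the relays and apply \eqref{eq:dual}.
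\end{proof}

\subsection{Asynchronous Price Updates}

We return to fading channels and ask how the relays can reach \eqref{eq:cal} without exchanging information. Assume that each relay can evaluate its own mean idle fraction exactly.

\medskip
\noindent\textbf{Algorithm 1: Asynchronous Price Updates}
\begin{enumerate}
\item Set all prices to zero.
\item Let an arbitrary set of relays update. An updating relay $k$ takes the smallest price, not below its current one, at which $p_k\ge1/e$, given the other relays' current prices.
\item Repeat Step 2, so that every relay updates infinitely often.
\end{enumerate}

\begin{theorem}
Suppose that $\Gamma_i>5/27$ almost surely for all $i$, and that at each price vector the demands are almost surely unique. Then Algorithm~1 converges to prices that satisfy \eqref{eq:cal}.
\end{theorem}

\begin{proof}
Uniqueness and dominated convergence make $p_k$ continuous in $\pi$. By \eqref{eq:spend}, the updates are well defined and the prices stay below $I$. The prices are nondecreasing, so they converge. Passing to the limit along the updates of relay $k$ gives $p_k\ge1/e$.

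By Lemma~\ref{lem:single}, each user chooses a single relay or none. Raising the other prices can therefore only increase $L_k$ and decrease $p_k$. When relay $k$ raises its price, it obtains $p_k=1/e$ against the others' previous prices. Hence $p_k\le1/e$ at all times at which $\pi_k>0$, and this also passes to the limit.
\end{proof}

\section{Worst-Case Networks}

We now show that equilibria have no efficiency guarantee, and that the constants in Theorems~\ref{thm:fading} and~\ref{thm:known} are optimal.

\begin{theorem}
For every $\delta>0$, each of the following holds in some single-relay network with all $\Gamma_i=1$ and a positive (expected) optimum.

(a) Every NE at every price has $V\le\delta V^*$. Yet at some price, no user demands the entire relay and $V\ge(1-\delta)V^*$ after sufficiently many rounds of any schedule.

(b) The channel states are independent, and synchronous updates give $\E V\le(1/e+\delta)\E V^*$ in every slot, for every price, cap and private tie-breaking.

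(c) The channels are known, and one periodic schedule gives $V\le(1/2+\delta)V^*$ in all but an asymptotic fraction $\delta$ of the slots, for every price, cap and choice of demands.
\end{theorem}

\begin{proof}
A user of \emph{type} $(\xi,d)$, with $0<\xi<1$ and $d>0$, has $a=2$, $A=2+16\eta d\xi$ and $B=4\eta d\xi^2$. As $\eta\to0$,
\[
v^{\{1\}}(y)/\eta\to d\xi(2-\xi/y),
\]
together with its derivative, locally uniformly on $(0,1]$. By monotonicity, $v/\eta$ converges uniformly on $[0,1]$ to the positive part of this limit.

Given any sequence of prices as $\eta\to0$, we may pass to a subsequence with $\pi/\eta\to\lambda\in[0,\infty]$. The demand then tends to $\min\{1,\xi\sqrt{d/\lambda}\}$ if $\lambda<d$, and to $0$ if $\lambda>d$. If $\lambda=d$, its limit points lie in $\{0,\xi\}$. A limiting bound for all $\lambda$ thus holds uniformly in the price. Call type $(1-\epsilon,1)$ \emph{large}. A network with a large user has $V^*/\eta\ge1-\epsilon^2-o(1)$. In each part we take $\epsilon$ small, and then $\eta$ small.

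(a) Take one large user and one user of type $(2\epsilon,2)$. If $\lambda\le1$, the second user demands at least $2\epsilon$ in the limit, while the large user demands either $0$ or at least $1-\epsilon$. An NE has $L<1$, so the large user's share tends to zero. It also does so if $\lambda>1$. Hence $V/\eta\le8\epsilon+o(1)$ at every NE.

At $\pi=(1-\epsilon)\eta$, both limiting demands are below $1$, and $L=1+O(\epsilon)$. Corollary~\ref{cor:path} gives $V/\eta\ge1-O(\epsilon)-2/(n+1)$, while $V^*/\eta\le1+O(\epsilon)$.

(b) Let each of $I$ users be large with probability $I^{-1/2}$, independently. Otherwise the user has $a=2$ and $A=B=1$, and demands nothing. Let $v$ be the rate increase of a large user. Then $v(1/3)=0$ and $v(1/2)=O(\epsilon)v(1)$.

All nonzero demands are equal, so synchronous updates give them equal shares. Thus $V\le v(1)$ with one such demand, $V\le2v(1/2)$ with two, and $V=0$ with more. User $i$ has a nonzero demand with some probability $\mu_i\le I^{-1/2}$, independently of the others. With $\mu=\sum_i\mu_i$, the probability of exactly one is at most
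\[
\frac{\mu e^{-\mu}}{1-I^{-1/2}}\le\frac1{e(1-I^{-1/2})}.
\]
Since $\E V^*\ge(1-e^{-\sqrt I})v(1)$, the claim follows for large $I$.

(c) Let user $1$ have type $(1/2,1+\epsilon)$, and let users $2$ and $3$ be large. User $1$ updates in every slot. The others update together at the multiples of an integer $\tau>1/\delta$. Consider a slot after $\tau$ that is not a multiple of $\tau$. We claim that every limiting share is at most $1/2+O(\epsilon)$.

If $\lambda<(1-\epsilon)^2$, both large users request the entire relay for small $\eta$, so no share exceeds $1/2$. Otherwise user $1$ demands at most $1/2+O(\epsilon)$, and only the large users need to be checked. If their demands are equal, their shares are equal and so at most $1/2$. If their demands differ, one is zero, so they are indifferent to buying and $\lambda=1$. The nonzero demand then tends to $1-\epsilon$, and user $1$ has $f_1\ge1$. Having just updated alone, user $1$ bids at least as much as the large user, whose share is again at most $1/2$.

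At such shares, user $1$ gains at most $(1/2+O(\epsilon))\eta$, and each large user gains $O(\epsilon)\eta$.
\end{proof}

\section{Conclusions}

The relay power auction does not need an equilibrium to have an efficiency guarantee. Under the rules of Section~\ref{sec:auction}, its worst-case efficiency at the best prices is exactly $1/e$ for independently fading users, and exactly $1/2$ for known channels with direct SNRs above $5/27$. Its pure equilibria guarantee no positive fraction.

These are guarantees for the bidding protocol. A user at an oversubscribed relay may pay more than it gains, and we have not analyzed users who anticipate this. For known channels with weaker direct links, our results place the constant between $1/e$ and $1/2$. It is also open whether the constants improve when no two users update in the same slot.

\end{document}
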